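\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Jb}{\overline{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PD}{\mathcal{P}^{\mathrm{Dom}}}
\newcommand{\Proj}{\mathrm{Proj}_h}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Short proofs of dominance and integrality for the\\
Anchor-Robust Project Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anchor-Robust Project Scheduling Problem asks for a schedule that meets a
deadline and in which a set of jobs of largest weight can keep its starting
times when processing times increase. Bendotti, Chr\'etienne, Fouilhoux and
Pass-Lanneau derived a mixed-integer formulation from a dominance theorem. They
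proved that its linear relaxation is exact for 1-disruption uncertainty on
critical precedence graphs. We prove both results directly from the definitions.
Dominance follows by taking the coordinatewise infimum of the baseline and
recourse schedules. Integrality follows by adding a common shift to all starting
times and rounding down. No auxiliary graph, lifted polyhedron or total
unimodularity is needed. The same proof covers every precedence graph whose
processing times are multiples of the length of the disruption.

\medskip
\emph{Keywords:} project scheduling; anchored jobs; robust optimization;
integer polytopes; dependent rounding.
\end{abstract}

\section{Introduction}

A project consists of a finite nonempty set $J$ of jobs and a directed acyclic
graph $G$ on $\Jb=J\cup\{s,t\}$ in which every vertex lies on an $s$--$t$ path.
For processing times $p\in\R_+^J$, the \emph{precedence graph} $G(p)$ assigns
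length $p_i$ to each arc leaving $i$, where $p_s=0$. A vector $x\in\R_+^{\Jb}$
is a \emph{schedule} of $G(p)$ if $x_s=0$ and $x_j\ge x_i+p_i$ on all arcs
$(i,j)$. Its \emph{makespan} is $x_t$.

Suppose that the processing times turn out to be $p+\delta$, for an unknown
$\delta$ in a given set $\Delta\subseteq\R_+^J$. Static robustness
\citep{Soyster} fixes every starting time before $\delta$ is revealed, while
adjustable robustness \citep{BenTal} allows all of them to be chosen afterwards.

\medskip
\emph{The Anchor-Robust Project Scheduling Problem.}
This problem, denoted by (AnchRob), lies between the two. A set $H\subseteq J$
is \emph{$x$-anchored}, for a baseline schedule $x$ of $G(p)$, if each
$G(p+\delta)$ with $\delta\in\Delta$ has a \emph{recourse schedule} $x^\delta$
that agrees with $x$ on $H$. Given a deadline $M$ and weights $w\in\R_+^J$, one
maximizes $\sum_{j\in H}w_j$ over all such pairs $(x,H)$ with $x_t\le M$.

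The anchoring criterion comes from \citep{CPM}. The problem was defined in
\citep{AnchRob}, where it is shown to be NP-hard and where $x$-anchored sets are
characterized by longest paths. It was extended to resource constraints in
\citep{RCPSP}. Our subject is the formulation (Dom) of Bendotti, Chr\'etienne,
Fouilhoux and Pass-Lanneau \citep{Dom}. Their main result has two parts.
\begin{itemize}
\item For every $\Delta$, a restricted class of baseline schedules is dominant,
so that (Dom) is valid \citep[Theorem~1, Proposition~2]{Dom}. The proof starts
from the characterization in \citep{AnchRob}. It takes the earliest schedule of
an augmented graph, splits a longest path at its last anchored job, and compares
nominal and worst-case path lengths.
\item For 1-disruption uncertainty on a critical graph, the relaxation of (Dom)
projects onto the convex hull of the anchored sets
\citep[Theorems~3 and~4]{Dom}. The proof builds a lifted polyhedron with seven
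families of constraints and identifies its projection by two inclusions. It then
studies extreme points through total unimodularity.
\end{itemize}
We know of no other proofs of these theorems.

\medskip
In this work the core of each part is reduced to an explicit formula and a
one-line inequality. For dominance, each job starts at the infimum of its
starting times in the baseline and recourse schedules. For integrality, a
fractional solution is written as the average of its shifted roundings. No
result from the literature is used. As a by-product, criticality can be
weakened: the lengths of the $s$--$t$ paths need only be congruent modulo the
length of the disruption. This gives a polynomial case not stated in
\citep{Dom}. The separate result of \citep{Dom} on box uncertainty is not
revisited.

The tools themselves are known. Closure of schedules under minima is classical,
and so is the longest-path formula for the earliest schedule under release
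dates. Proving integrality by rounding with a shared random parameter is the
method of Bertsimas, Teo and Vohra \citep{BTV}, and for consecutive intervals
our rounding rule is Madow's systematic sampling \citep{Madow}. The quantity
$u_j-h_j$ that we round is, up to an additive constant, the auxiliary variable
of \citep{Dom}. Related integrality theorems for chain and circuit inequalities
are due to Cameron and Edmonds \citep{CE}.

\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:form} proves dominance
and validity, and Section~\ref{sec:poly} proves the polyhedral results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Paths and uncertainty sets}

Write $i\preceq j$ if $G$ has a path from $i$ to $j$, and $i\prec j$ if moreover
$i\ne j$. For $i\preceq j$ and $\delta\in\R_+^J$, let $L^\delta_{ij}$ be the
largest length of an $i$--$j$ path in $G(p+\delta)$. Here $\delta_s=0$ and
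$L^\delta_{jj}=0$, and the nominal value is $L^0_{ij}$. Adding the arc
constraints along a path shows that every schedule $x$ of $G(p+\delta)$
satisfies
\begin{equation}\label{eq:path}
x_j-x_i\ge L^\delta_{ij}\qquad\text{for all } i\preceq j.
\end{equation}
The graph $G(p)$ is \emph{critical} if its $s$--$t$ paths all have the same
length.

The uncertainty set $\Delta$ is any nonempty bounded subset of $\R_+^J$, and
$L^\Delta_{ij}=\sup_{\delta\in\Delta}L^\delta_{ij}$. The \emph{1-disruption} set
with deviation $d>0$ is
$\Delta=\{\delta\in\R_+^J:\sum_{j\in J}\delta_j\le d\}$.

\subsection{Anchored sets}

Let $X$ be the set of schedules of $G(p)$ with $x_t\le M$. For $H\subseteq J$,
put
\[
X(H)=\{x\in X:\ H\text{ is $x$-anchored}\}.
\]
The set $H$ is \emph{anchored} if $X(H)\ne\varnothing$. Let $\mathcal Q$ be the
convex hull of the incidence vectors $\chi^H$ of anchored sets.

For a polyhedron $\mathcal P$ in variables $(z,h)$, let $\Proj(\mathcal P)$ be
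its projection on $h\in\R^J$. The corresponding formulation is \emph{valid} if
the binary vectors of $\Proj(\mathcal P)$ are exactly the incidence vectors of
anchored sets. It \emph{yields a polyhedral characterization} if
$\Proj(\mathcal P)=\mathcal Q$.

\section{Linear formulation for (AnchRob)}\label{sec:form}

In this section $G(p)$, $\Delta$ and $M$ are arbitrary. We first prove the
dominance property and then deduce that (Dom) is valid.

\subsection{The dominance property}

For $H\subseteq J$, the restricted class of schedules introduced in \citep{Dom}
is
\[
Z(H)=\{z\in X:\ z_j-z_i\ge L^\Delta_{ij}
\text{ for all } j\in H\text{ and all } i\prec j\}.
\]

\begin{theorem}[{\citep[Theorem~1]{Dom}}]\label{thm:dom}
For every $H\subseteq J$ we have $Z(H)\subseteq X(H)$, and $Z(H)$ is nonempty
whenever $X(H)$ is.
\end{theorem}

\begin{proof}
Let $x\in X(H)$, with recourse schedules $x^\delta$, and set
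\[
z_i=\min\Bigl\{x_i,\ \inf_{\delta\in\Delta}x^\delta_i\Bigr\}
\qquad(i\in\Jb).
\]
Since $\delta\ge0$, each $x^\delta$ is a schedule of $G(p)$, as is $x$. Taking
the infimum on both sides of each arc constraint shows that $z$ is one too, and
$z_t\le x_t\le M$. For $j\in H$ we have $z_j=x_j=x^\delta_j$ for all $\delta$.
Hence, by \eqref{eq:path},
\[
z_j-z_i\ \ge\ x^\delta_j-x^\delta_i\ \ge\ L^\delta_{ij}
\qquad\text{for all } i\prec j\text{ and }\delta\in\Delta .
\]
Thus $z\in Z(H)$.

For the inclusion, let $z\in Z(H)$ and $\delta\in\Delta$, and set
$y_j=\max_{i\preceq j}(z_i+L^\delta_{ij})$. Then $y\ge0$ and $y_s=0$. Appending
an arc $(j,k)$ to a path ending in $j$ gives $y_k\ge y_j+p_j+\delta_j$, so $y$
is a schedule of $G(p+\delta)$. For $j\in H$, the term $i=j$ equals $z_j$ and
the other terms are at most $z_j$. So $y$ agrees with $z$ on $H$, and
$z\in X(H)$.
\end{proof}

The first paragraph replaces the proof in \citep{Dom}. The second replaces its
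appeal to \citep{AnchRob}.

\subsection{Validity of (Dom)}

With the convention $h_t=0$, let $\PD$ be the polytope of all
$(z,h)\in\R_+^{\Jb}\times[0,1]^J$ such that
\begin{equation}\label{eq:dom}
z_t\le M,\qquad
z_j-z_i\ge L^0_{ij}+(L^\Delta_{ij}-L^0_{ij})\,h_j
\quad\text{for all } i\prec j.
\end{equation}
Formulation (Dom) maximizes $\sum_{j\in J}w_jh_j$ over the points of $\PD$ with
binary $h$. The arc constraints, which are also listed in \citep{Dom}, follow
from \eqref{eq:dom}. So do the inequalities $z_j\ge z_s$.

\begin{proposition}[{\citep[Proposition~2]{Dom}}]\label{prop:valid}
A set $H\subseteq J$ is anchored if and only if $\chi^H\in\Proj(\PD)$.
\end{proposition}

\begin{proof}
Subtracting $z_s$ from every coordinate of $z$ preserves membership in $\PD$, so
we may require $z_s=0$. By \eqref{eq:path}, the condition $(z,\chi^H)\in\PD$
then says exactly that $z\in Z(H)$. Apply Theorem~\ref{thm:dom}.
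\end{proof}

\section{Polyhedral characterization for 1-disruption uncertainty}
\label{sec:poly}

Section~\ref{sec:round} treats a system with integer data. In
Section~\ref{sec:crit}, a change of origin and time unit turns (Dom) into that
system.

\subsection{An integer polytope}\label{sec:round}

Fix $K\in\Z$ and, for each pair $i\prec j$, numbers $c_{ij}\in\Z$ and
$a_{ij}\in\{0,1\}$. Still with $h_t=0$, let $\mathcal R$ be the polytope of all
$(u,h)\in\R^{\Jb}\times[0,1]^J$ such that
\begin{equation}\label{eq:R}
u_s\ge0,\qquad u_t\le K,\qquad
u_j-u_i\ge c_{ij}+a_{ij}h_j\quad\text{for all } i\prec j.
\end{equation}

\begin{theorem}\label{thm:int}
Every point of $\mathcal R$ is a convex combination of integer points of
$\mathcal R$.
\end{theorem}

\begin{proof}
Let $(u,h)\in\mathcal R$. For $\theta\in[0,1)$, set
\[
u^\theta_j=\fl{u_j+\theta},\qquad
h^\theta_j=\fl{u_j+\theta}-\fl{u_j-h_j+\theta}.
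\]
Then $h^\theta_j\in\{0,1\}$, $h^\theta_t=0$, $u^\theta_s\ge0$ and
$u^\theta_t\le K$. For $i\prec j$, whether $a_{ij}$ is $0$ or $1$,
\[
u^\theta_j-a_{ij}h^\theta_j
=\fl{u_j-a_{ij}h_j+\theta}
\ge\fl{u_i+c_{ij}+\theta}
=u^\theta_i+c_{ij}.
\]
So $(u^\theta,h^\theta)$ is an integer point of $\mathcal R$, and it takes
finitely many values as $\theta$ varies. Its average over $\theta$ is $(u,h)$,
because $\int_0^1\fl{r+\theta}\,\mathrm{d}\theta=r$ for every real $r$.
\end{proof}

Theorem~3 of \citep{Dom} is the special case where $K=M$, $c=0$, and $a_{ij}=1$
exactly when $i,j\in J$. The constraints $u_j\ge0$ listed there follow from
$u_j\ge u_s\ge0$.

\subsection{Critical graphs and congruent path lengths}\label{sec:crit}

Theorem~4 of \citep{Dom} assumes that $G(p)$ is critical and that
$M-L^0_{st}\in d\Z$. It is therefore contained in the following statement.

\begin{theorem}\label{thm:main}
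Let $\Delta$ be the 1-disruption set with deviation $d$. If the length of every
$s$--$t$ path of $G(p)$ lies in $M+d\Z$, then $\Proj(\PD)=\mathcal Q$.
\end{theorem}

\begin{proof}
For $i\prec j$ put $a_{ij}=(L^\Delta_{ij}-L^0_{ij})/d$. No $\delta\in\Delta$
lengthens a path by more than $d$. If some longest $i$--$j$ path of $G(p)$ has
an arc leaving a job of $J$, disrupting that job gives $a_{ij}=1$. Otherwise
$i=s$ and the only longest path is the arc $(s,j)$, of length $0$. It is then
the only $s$--$j$ path, so $a_{ij}=0$.

Substitute $z_j=L^0_{sj}+d\,u_j$. Given \eqref{eq:dom}, the condition $z\ge0$
reduces to $z_s\ge0$. Hence the constraints of $\PD$ become \eqref{eq:R}, with
\[
c_{ij}=\frac{(L^0_{si}+L^0_{ij}+L^0_{jt})-(L^0_{sj}+L^0_{jt})}{d},
\qquad K=\frac{M-L^0_{st}}{d}.
\]
These numbers are integers, since $L^0_{st}$ and both sums in parentheses are
lengths of $s$--$t$ paths. By Theorem~\ref{thm:int}, the convex set
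$\Proj(\PD)=\Proj(\mathcal R)$ is the convex hull of its binary vectors. By
Proposition~\ref{prop:valid}, this hull is $\mathcal Q$.
\end{proof}

As observed in \citep{Dom} for critical graphs, an arbitrary deadline can first
be rounded down.

\begin{corollary}\label{cor:deadline}
Let $\Delta$ be the 1-disruption set with deviation $d$, and let $M$ be
arbitrary. Suppose that the lengths of the $s$--$t$ paths of $G(p)$ are pairwise
congruent modulo $d$. Then (Dom), written with the deadline
\[
M'=L^0_{st}+d\,\bigl\lfloor (M-L^0_{st})/d\bigr\rfloor,
\]
yields a polyhedral characterization of the anchored sets for deadline $M$. This
applies when $G(p)$ is critical, and also when $G$ is arbitrary and every $p_j$
is a multiple of $d$.
\end{corollary}

\begin{proof}
In the substitution above the $c_{ij}$ are still integers, although $K$ may not
be. If $(u,h)$ satisfies \eqref{eq:R} with $h$ binary, then every
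$c_{ij}+a_{ij}h_j$ is an integer. So $(\fl{u},h)$ satisfies \eqref{eq:R} with
$\fl K$ in place of $K$. By Proposition~\ref{prop:valid}, every set anchored for
$M$ is thus anchored for $M'$. The converse holds because $M'\le M$. Apply
Theorem~\ref{thm:main} to $M'$.
\end{proof}

For rational data these instances of (AnchRob) are therefore solved in
polynomial time, by a linear program with $O(|J|)$ variables and $O(|J|^2)$
constraints.

\section{Conclusion}

The two properties of (Dom) come from two operations that preserve difference
constraints. Coordinatewise infima give validity for every uncertainty set.
Shifted rounding gives exactness for a single disruption, as soon as path
lengths and deadline agree modulo its length. The rounding identity uses
$a_{ij}\in\{0,1\}$, so it does not cover several disruptions on one path or
deviations of different lengths. It would be interesting to know whether a
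similar rounding bounds the integrality gap of (Dom) in those cases.

\end{document}
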